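# Convergence of bandit boosting without a regret bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Busa-Fekete and Kégl proved a convergence theorem for AdaBoost.MH in which the bandit algorithm Exp3.P, with its standard tuning, selects the subset of base classifiers to be searched. If one fixed subset always yields an edge of at least $\rho>0$, the training error is zero with high probability after an explicit number of iterations. Their proof rests on the regret theorem for Exp3.P. We give a short, self-contained proof that recovers their iteration bound with its exact constants. It follows the weight of a single arm, and the variance term and union bound of the regret analysis never arise.

## 1 Introduction

### 1.1 AdaBoost.MH in brief

We are given points $\mathbf x_1,\dots,\mathbf x_n$ with labels $\ell(\mathbf x_i)\in\{1,\dots,K\}$, where $K\ge2$. Put $y_{i,\ell}=1$ if $\ell=\ell(\mathbf x_i)$ and $y_{i,\ell}=-1$ otherwise. A base classifier $\mathbf h$ takes values in $\{-1,1\}^K$. AdaBoost.MH (Schapire and Singer, 1999) runs as follows.

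> Set $w^{(1)}_{i,\ell}=\frac1{2n}$ if $y_{i,\ell}=1$, and $w^{(1)}_{i,\ell}=\frac1{2n(K-1)}$ otherwise.
>
> **for** $t=1,\dots,T$:
>
> 1. Obtain $\mathbf h^{(t)}$ from the base learner.
> 2. Compute its edge $\gamma^{(t)}=\sum_{i,\ell}w^{(t)}_{i,\ell}h^{(t)}_\ell(\mathbf x_i)y_{i,\ell}$ and its coefficient $\alpha^{(t)}=\frac12\log\frac{1+\gamma^{(t)}}{1-\gamma^{(t)}}$.
> 3. Set $w^{(t+1)}_{i,\ell}=w^{(t)}_{i,\ell}\exp\big(-\alpha^{(t)}h^{(t)}_\ell(\mathbf x_i)y_{i,\ell}\big)\big/\sqrt{1-(\gamma^{(t)})^2}$.
>
> **return** $\mathbf f^{(T)}=\sum_t\alpha^{(t)}\mathbf h^{(t)}$.

The correctly and incorrectly classified pairs $(i,\ell)$ have total weights $(1\pm\gamma^{(t)})/2$, and step 3 divides these by $1\pm\gamma^{(t)}$. Hence the weights always sum to one.

The predicted label of $\mathbf x$ maximizes $f^{(T)}_\ell(\mathbf x)$, with ties broken arbitrarily. The training error $R(\mathbf f^{(T)})$ is the fraction of points whose predicted label is wrong.

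### 1.2 Motivation and related work

Step 1 is expensive when the base learner searches all base classifiers. Busa-Fekete and Kégl (2010, 2012) therefore let a bandit restrict the search to one of $M$ subsets. They prove convergence by combining the training-error bound of Schapire and Singer with the regret theorem of Auer et al. (2002, Theorem 6.3).

Most of the work lies in the regret theorem. The shortest analysis of Exp3.P that we know is that of Bubeck and Cesa-Bianchi (2012, Lemma 3.1 and Theorem 3.2). It has four parts:

- an exponential-moment bound for the estimated reward of an arm;
- a union bound over the arms;
- a second-order expansion of the exponential-weights potential;
- a bound on the resulting variance term by the estimated rewards of all arms, which are then absorbed into the largest one.

Neu (2015) gives a clean analysis of a different algorithm, Exp3-IX, and must also control a variance term.

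Our observation is that the boosting theorem does not need vanishing regret. It needs the bandit to collect just over *half* of the reward guaranteed by one good arm, so a constant factor may be lost. We keep the first part above, for that arm alone, and replace the other three by a single linear inequality.

The individual tools are classical. Lemma 1 is the bound of Schapire and Singer. Step 1 of our proof compares one weight with the total weight, as for Winnow (Littlestone, 1988), and bounds the exponential by a chord, as for Hedge (Freund and Schapire, 1997). Step 2 is the moment calculation of Auer et al., essentially in the form given by Bubeck and Cesa-Bianchi. Everything used is proved below.

## 2 Boosting with an adversarial bandit

### 2.1 The setup

The base classifiers are divided into subsets $\mathcal H_1,\dots,\mathcal H_M$, called arms. In iteration $t$ the bandit draws an arm $j^{(t)}$, the base learner returns $\mathbf h^{(t)}\in\mathcal H_{j^{(t)}}$, and the bandit receives the reward

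$$r^{(t)}=\min\Big(1,\,-\log\sqrt{1-(\gamma^{(t)})^2}\Big).$$

Write $G=\sum_{t=1}^T r^{(t)}$. If $|\gamma^{(t)}|=1$, then $\mathbf h^{(t)}$ or $-\mathbf h^{(t)}$ makes no training error, and boosting stops and returns it. For the analysis, we then let the bandit continue with reward $1$ in every remaining iteration.

We use the following weak-learning assumption.

> **(WL)** There are a fixed arm $\star$ and a constant $\rho\in(0,1]$ such that $\gamma^{(t)}\ge\rho$ whenever $j^{(t)}=\star$.

This holds if the base learner achieves edge $\rho$ in one subset $\mathcal H_\star$ for every weighting. It also holds under the stronger condition that $\gamma^{(t)}\ge\rho$ in all iterations. Nothing is assumed about the other arms.

### 2.2 The bandit algorithm

Exp3.P has parameters $\lambda$ and $\eta$. Abbreviate $a=\lambda/(3M)$ and $b=\eta/\sqrt{MT}$. Its initial weights are all equal and only their ratios matter, so we take $\omega^{(1)}_j=1$. In iteration $t$ it draws arm $j$ with probability

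$$p^{(t)}_j=(1-\lambda)\frac{\omega^{(t)}_j}{W^{(t)}}+\frac\lambda M,\qquad\text{where } W^{(t)}=\sum_{j=1}^M\omega^{(t)}_j .$$

It then updates every arm by

$$\omega^{(t+1)}_j=\omega^{(t)}_j\exp\big(a\,s^{(t)}_j\big),\qquad s^{(t)}_j=\frac{r^{(t)}\,\mathbb I\{j^{(t)}=j\}+b}{p^{(t)}_j}.$$

The standard tuning, under which Auer et al. prove the regret bound used by Busa-Fekete and Kégl, is

$$\lambda=\min\left(\frac35,\ 2\sqrt{\frac{3M\log M}{5T}}\right),\qquad \eta=2\sqrt{\log\frac{MT}{\delta}}.\tag{1}$$

### 2.3 What the reward measures

Put $\mu=\rho^2/2$ and $L=\log\big(n\sqrt{K-1}\big)$. Since $-\log\sqrt{1-\gamma^2}\ge\gamma^2/2$, assumption (WL) says that every draw of $\star$ earns at least $\mu$. On the other hand, the total reward cannot exceed $L$ while an error remains.

**Lemma 1.** *If $R(\mathbf f^{(T)})>0$, then $G\le L$.*

*Proof.* Unrolling the boosting update and using $1/\sqrt{1-(\gamma^{(t)})^2}\ge e^{r^{(t)}}$ gives

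$$w^{(T+1)}_{i,\ell}\ge w^{(1)}_{i,\ell}\exp\big(G-y_{i,\ell}f^{(T)}_\ell(\mathbf x_i)\big).$$

Suppose that $\mathbf x_i$ has label $\ell$ but is assigned $\ell'\ne\ell$, so that $f^{(T)}_{\ell'}(\mathbf x_i)\ge f^{(T)}_\ell(\mathbf x_i)$. Two weights with sum at most $1$ have product at most $1/4$. Therefore

$$\frac14\ge w^{(T+1)}_{i,\ell}\,w^{(T+1)}_{i,\ell'}\ge\frac{e^{2G}}{4n^2(K-1)}.\qquad\square$$

### 2.4 The convergence theorem

**Theorem 2** (Busa-Fekete and Kégl). *Assume (WL), let $0<\delta<1$, and put $C=\sqrt{32M}+\sqrt{27M\log M}+16$. Run AdaBoost.MH.Exp3.P with the tuning (1) for*

$$T\ge\max\left(\log^2\frac M\delta,\ \Big(\frac{4C}{\rho^2}\Big)^4,\ \frac{4\log(n\sqrt{K-1})}{\rho^2}\right)\tag{2}$$

*iterations. Then $R(\mathbf f^{(T)})=0$ with probability at least $1-\delta$.*

*Proof.* The last term of (2) says that $L\le\mu T/2$. If $M=1$, then $G\ge\mu T>L$ and Lemma 1 applies, so let $M\ge2$.

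We first record what the tuning provides. From (2) we have $\log(MT/\delta)\le\sqrt T+\log T\le\frac54\sqrt T$, since $T\ge64^4$. Also $C\ge9\sqrt M$, so $\sqrt T\ge1296M/\rho^4$. Hence

$$\varepsilon:=Mb=2\sqrt{\frac{M\log(MT/\delta)}T}\le\sqrt{\frac{5M}{\sqrt T}}\le\frac{\rho^2}{16}=\frac\mu8 .\tag{3}$$

The second entry of the minimum in (1) is at most $\frac45\varepsilon$, so it equals $\lambda$. Consequently

$$\lambda\le\frac1{16},\qquad b\le\frac1{16},\qquad \frac{\log M}{a}=\frac54\lambda T\le\varepsilon T.\tag{4}$$

We now estimate the quantity $S=\sum_{t=1}^Ts^{(t)}_\star$, which satisfies $\omega_\star^{(T+1)}=e^{aS}$, from both sides.

**Step 1: on every run, a small reward forces a small $S$.** Since $p_j^{(t)}\ge\lambda/M$, each exponent $a s_j^{(t)}$ lies between $0$ and $(1+b)/3\le2/5$. On $[0,2/5]$ we have $e^x\le1+\frac54x$, by convexity and $e^{2/5}<3/2$. Moreover, $\omega_j^{(t)}\le W^{(t)}p_j^{(t)}/(1-\lambda)\le\frac{16}{15}W^{(t)}p_j^{(t)}$. Thus

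$$\frac{W^{(t+1)}}{W^{(t)}}\le1+\frac43a\sum_{j}p_j^{(t)}s_j^{(t)}=1+\frac43a\big(r^{(t)}+\varepsilon\big).$$

Multiplying over $t$ gives $e^{aS}\le W^{(T+1)}\le M\exp\big(\frac43a(G+\varepsilon T)\big)$, that is,

$$S\le\frac43(G+\varepsilon T)+\frac{\log M}a.\tag{5}$$

**Step 2: $S$ is rarely small.** Let $\mathbb E_t$ denote expectation given everything before the draw of $j^{(t)}$. Write $p=p^{(t)}_\star$ and $I=\mathbb I\{j^{(t)}=\star\}$. Then $\mathbb E_tI=p$, and (WL) gives $s_\star^{(t)}\ge(\mu I+b)/p$. Using $e^{-u}\le1-u+u^2/2$ for $u\ge0$, followed by $1+z\le e^z$, we get

$$\mathbb E_t\,e^{-bs_\star^{(t)}}\le e^{-b^2/p}\Big(1-b\mu+\frac{b^2\mu^2}{2p}\Big)\le e^{-b\mu}.$$

Iterating over $t$ yields $\mathbb E\,e^{-bS}\le e^{-b\mu T}$.

**Conclusion.** If a training error remains, then $G\le L\le\mu T/2$ by Lemma 1. By (5), (4) and $\mu\ge8\varepsilon$, this implies

$$S\le\frac23\mu T+\frac73\varepsilon T\le\mu T-\frac{\varepsilon T}3.$$

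By Step 2 and Markov's inequality, that event has probability at most

$$e^{-b\varepsilon T/3}=e^{-\eta^2/3}=\Big(\frac{\delta}{MT}\Big)^{4/3}\le\delta.\qquad\square$$

## 3 Concluding remarks

- The first two terms of (2) are used only to obtain $\varepsilon\le\rho^2/16$. Under (WL) and the tuning (1), they can therefore be replaced by the weaker requirement $T\ge1024\,M\log(MT/\delta)/\rho^4$. A condition of this order can also be extracted from the regret theorem, so our gain is in the proof.
- The shortcut is the factor $4/3$ in (5). In a regret bound it would cost a term linear in $T$, which is why those proofs expand to second order. Here any factor below $2$ leaves room.
- Assumption (WL) enters only through rewards that are actually received. We never define the rewards of arms that were not drawn, and the base learner may be randomized or depend on the whole past.
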